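\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Full-Gradient Methods in the Block H\"older Smooth Setting:\\ The Price of Not Knowing the Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find approximate stationary points, the Randomized Block Coordinate Descent method needs only that each block gradient be H\"older continuous along its own block. We ask what this hypothesis offers to a method that evaluates full gradients but is not told the blocks. For a H\"older exponent $\gamma<1$, we show that a block H\"older smooth function that is bounded below is globally H\"older smooth, with no convexity assumption. Our constant has the sharp order in both $\gamma$ and the number of blocks. For $\gamma=1$ the implication fails, and we determine the cost of this failure. Block coordinate descent finds an $\eps$-stationary point with $O(\eps^{-2})$ block gradients, whereas the optimal complexity without knowledge of the blocks is $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$ full gradients. The lower bound holds for all randomized first-order methods, and already for two blocks.
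\end{abstract}

\section{Introduction}

This article concerns the search for approximate stationary points of the possibly non-convex problem
\[
f^*:=\inf_{x\in\R^d}f(x),
\]
where $f$ is continuously differentiable and $f^*>-\infty$. Let $P_1,\dots,P_m$ be the projections onto mutually orthogonal subspaces, called blocks, whose sum is $\R^d$, and write $\nabla_if:=P_i\nabla f$. Given $\gamma\in(0,1]$, we call $f$ \emph{block H\"older smooth} if there are $L_1,\dots,L_m>0$ with
\begin{equation}\label{eq:block}
\|\nabla_if(x+P_iu)-\nabla_if(x)\|\le L_i\|P_iu\|^\gamma\quad\text{for all }x,u\in\R^d,\ 1\le i\le m.
\end{equation}
We call $f$ \emph{H\"older smooth} if, for some $L$,
\begin{equation}\label{eq:global}
\|\nabla f(x+u)-\nabla f(x)\|\le L\|u\|^\gamma\quad\text{for all }x,u\in\R^d.
\end{equation}
For $\gamma=1$, condition \eqref{eq:block} is the standard assumption of Nesterov \cite{Nesterov}.

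Maia and Gutman \cite{MG} proved that the Randomized Block Coordinate Descent (RBCD) method reduces the expected gradient norm at the rate $O(k^{-\gamma/(1+\gamma)})$. This is also the rate of gradient descent under \eqref{eq:global}, due to Yashtini \cite{Yashtini}. The theorem in \cite{MG} assumes both global and block smoothness, and its block condition is displayed with the full gradient on the left of \eqref{eq:block}. That stronger condition implies \eqref{eq:global} by the triangle inequality. The proof, however, needs only \eqref{eq:block}, which places no explicit restriction on how different blocks interact. Analyses of cyclic methods for non-convex objectives, such as \cite{GH,Cai}, likewise assume a joint condition in addition to the blockwise one. This raises the question that we study.

\begin{quote}
\emph{How much global smoothness does \eqref{eq:block} force, and is it enough for a full-gradient method to match RBCD without being told the blocks?}
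\end{quote}

For convex functions, global smoothness follows from a co-coercivity argument; see \cite{Nesterov} for $\gamma=1$ and the appendix of \cite{MG} for general $\gamma$. Without convexity, the closest results come from real analysis. Separate smoothness of non-integer order implies local joint smoothness, a theorem that goes back to Bernstein (see \cite{Krantz,Journe}), and this fails at integer orders \cite{dLM}. The versions of this theorem known to us do not give the sharp dependence on the number of variables, which is what a complexity bound requires. On the algorithmic side, Carmon, Duchi, Hinder and Sidford \cite{CDHS1} showed that $\Theta(\eps^{-2})$ is the optimal complexity for functions with a globally Lipschitz gradient. We know of no corresponding result for full-gradient methods under \eqref{eq:block} alone.

We answer the question in four sections.
\begin{itemize}
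\item \textit{Section \ref{sec:notation}} fixes the notation and the class of methods, and records the rate of RBCD under \eqref{eq:block} (Proposition \ref{prop:rbcd}).
\item \textit{Section \ref{sec:regularity}} bounds the second differences of $\nabla f$ with an absolute constant (Lemma \ref{lem:second}). For $\gamma<1$, this yields \eqref{eq:global} with
\[
L=\frac{16}{1-\gamma}\Big(\sum_{i=1}^mL_i^{\frac2{1+\gamma}}\Big)^{\frac{1+\gamma}2}
\]
(Theorem \ref{thm:regularity}). The formula is sharp up to an absolute factor for equal block constants and every $m\ge2$ (Proposition \ref{prop:sharp}).
\item \textit{Section \ref{sec:upper}} shows that a restarted heavy-ball method, which does not use the blocks, matches the gradient norm guarantee of RBCD up to a factor of order $\min\{(1-\gamma)^{-1},\log k\}^{1/4}$ (Theorem \ref{thm:upper}).
\item \textit{Section \ref{sec:lower}} shows that no method, deterministic or randomized, avoids this factor when $(1-\gamma)\log_2k\le1$ (Theorem \ref{thm:lower}). This covers every $k$ when $\gamma=1$, and gives the optimal complexity $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$ (Corollary \ref{cor:complexity}).
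\end{itemize}

\section{Notation and the RBCD Benchmark Under Block H\"older Smoothness}\label{sec:notation}

This section introduces our notation and two elementary lemmata, and then states the rate against which we measure full-gradient methods. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $x^0$ is the initial point, and $\Delta>0$ is an upper bound on $f(x^0)-f^*$. As in \cite{MG}, let $\nu:=(1+\gamma)/\gamma\ge2$. Set
\[
w_i:=L_i^{\frac1{1+\gamma}},\qquad W:=\Big(\sum_{i=1}^mw_i^2\Big)^{1/2},\qquad \rho(x):=(f(x)-f^*)^{\frac1{1+\gamma}}.
\]
We use a member of the family of weighted norms in \cite{MG}, together with its dual:
\[
\|u\|_w:=\sum_{i=1}^mw_i\|P_iu\|,\qquad \|g\|_w^*:=\max_{1\le i\le m}\frac{\|P_ig\|}{w_i}.
\]
They compare with the Euclidean norm through
\begin{equation}\label{eq:norms}
\|u\|_w\le W\|u\|,\qquad \|g\|\le W\|g\|_w^*.
\end{equation}
The passage from $\gamma<1$ to $\gamma=1$ is governed by
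\[
\Lambda(t):=\min\Big\{\frac1{1-\gamma},\ \log_2(2+t)\Big\}\ge1\qquad(t\ge0),
\]
where $1/0:=\infty$.

A \emph{block-blind method} is defined in every dimension $d$. It is given $x^0$, a budget $k$, and the numbers $\gamma,L_1,\dots,L_m,\Delta$, but not the projections $P_i$. It queries the exact value and gradient of $f$ at $x^0,\dots,x^{k-1}$. Each new query is an arbitrary measurable function of the earlier answers and of a random seed. We judge the method by $\min_{j<k}\|\nabla f(x^j)\|$.

The first lemma is the descent lemma of \cite{GH,MG}. It follows by integrating \eqref{eq:block} along the step.

\begin{lemma}[Block Descent]\label{lem:descent}
If $f$ satisfies \eqref{eq:block} and $x^+:=x-L_i^{1-\nu}\|\nabla_if(x)\|^{\nu-2}\nabla_if(x)$, then
\[
f(x)-f(x^+)\ge\frac1\nu\Big(\frac{\|\nabla_if(x)\|}{w_i}\Big)^\nu.
\]
\end{lemma}

\begin{lemma}[Growth]\label{lem:growth}
If $f$ is bounded below and satisfies \eqref{eq:block}, then for all $x,u\in\R^d$,
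\[
\|\nabla f(x)\|_w^*\le\tfrac32\rho(x)^\gamma,\qquad \rho(x+u)\le\rho(x)+\tfrac32\|u\|_w.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{lem:descent}, since $f(x^+)\ge f^*$ and $\nu^{1/\nu}\le e^{1/e}<3/2$. It implies that, for every $\delta>0$, the gradient of $(f-f^*+\delta)^{1/(1+\gamma)}$ has dual norm at most $3/2$. Letting $\delta\to0$ gives the second bound.
\end{proof}

RBCD repeats the step of Lemma \ref{lem:descent} with a random index. The next statement is the non-convex theorem of \cite{MG}, with the sampling probabilities adapted to the Euclidean norm.

\begin{proposition}[RBCD Benchmark]\label{prop:rbcd}
If $f$ satisfies \eqref{eq:block} and RBCD selects block $i$ with probability $w_i^2/W^2$, then
\[
\min_{j<k}\E\|\nabla f(x^j)\|\le\tfrac32\,W\Big(\frac\Delta k\Big)^{1/\nu}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:descent} and the convexity of $t\mapsto t^{\nu/2}$, the expected decrease from a point $x$ is at least
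\[
\frac1\nu\sum_{i=1}^m\frac{w_i^2}{W^2}\Big(\frac{\|\nabla_if(x)\|}{w_i}\Big)^\nu\ge\frac1\nu\Big(\frac{\|\nabla f(x)\|}W\Big)^\nu.
\]
Sum over $k$ steps and apply Jensen's inequality.
\end{proof}

The deterministic rule that selects the largest ratio $\|\nabla_if\|/w_i$ satisfies the same bound, so the benchmark does not depend on randomization.

\section{Regularity Analysis: General Objectives}\label{sec:regularity}

We first prove a Second Difference Lemma (Lemma \ref{lem:second}), on which this section and the next both rest. We then deduce the global smoothness theorem and show that it is sharp. Some growth condition is necessary here: the function $x_1x_2$ satisfies \eqref{eq:block} with arbitrarily small constants.

Write $D_ug(x):=g(x+u)-2g(x)+g(x-u)$. Expanding both sides verifies the identity
\begin{equation}\label{eq:doubling}
4D_u=D_{2u}-D_u^2.
\end{equation}
Doubling identities of this kind are the classical route to Marchaud's inequality \cite{Marchaud}. We use \eqref{eq:doubling} to bound the best constant by three quarters of itself plus an absolute term. The vector $u$ is never split into blocks, which is why $m$ does not appear.

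\begin{lemma}[Second Difference]\label{lem:second}
Let $\gamma\in(0,1]$. If $f$ is bounded below and satisfies \eqref{eq:block}, then for all $x,u\in\R^d$,
\[
\|\nabla f(x+u)-2\nabla f(x)+\nabla f(x-u)\|_w^*\le16\|u\|_w^\gamma.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of vectors $a$ that lie in a single block and have $\|a\|_w=1$. Then $\|g\|_w^*=\max_{a\in\mathcal A}|\ip ga|$. By \eqref{eq:block}, the directional derivative $\partial_af$ satisfies
\begin{equation}\label{eq:atom}
|\partial_af(y+ta)-\partial_af(y)|\le|t|^\gamma\qquad(a\in\mathcal A,\ y\in\R^d,\ t\in\R).
\end{equation}
For $0<\delta<1/5$, define
\[
Z:=\sup_{x,\ u\ne0}\frac{\|D_u\nabla f(x)\|_w^*}{(\|u\|_w+\delta\rho(x))^\gamma}.
\]
By Lemma \ref{lem:growth}, the numerator is at most $6(\rho(x)+\frac32\|u\|_w)^\gamma$, so $Z$ is finite.

Fix $x$, $u\neq0$ and $a\in\mathcal A$. Put $r:=\|u\|_w$ and $s:=r+\delta\rho(x)$. We compare $g:=\partial_af$ with the difference quotient
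\[
\bar g(y):=\frac{f(y+2ra)-f(y-2ra)}{4r}.
\]
By \eqref{eq:atom}, we have $|g-\bar g|\le(2r)^\gamma/(1+\gamma)\le r^\gamma$ everywhere. The absolute values of the coefficients of $D_u^2$ sum to $16$, so
\begin{equation}\label{eq:rough}
|D_u^2(g-\bar g)(x)|\le16s^\gamma.
\end{equation}

If $\|y-x\|_w\le3r$, then $r+\delta\rho(y)\le(1+5\delta)s$ by Lemma \ref{lem:growth}. On this ball, the function $D_uf$ therefore has a gradient of dual norm at most $(1+5\delta)Zs^\gamma$. Now $D_u^2f(x\pm2ra)$ is a sum of two increments of $D_uf$ along segments of length $r$ in the ball. Hence
\begin{equation}\label{eq:smooth}
|D_u^2\bar g(x)|\le\frac{2\cdot2r}{4r}(1+5\delta)Zs^\gamma=(1+5\delta)Zs^\gamma.
\end{equation}

Finally, $|D_{2u}g(x)|\le Z(2s)^\gamma\le2Zs^\gamma$. Inserting this bound, \eqref{eq:rough} and \eqref{eq:smooth} into \eqref{eq:doubling} gives
\[
4|D_ug(x)|\le\big((3+5\delta)Z+16\big)s^\gamma.
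\]
Taking the supremum over $a$, $x$ and $u$ yields $(1-5\delta)Z\le16$. Let $\delta\to0$ with $x$ and $u$ fixed.
\end{proof}

\begin{theorem}[Global Smoothness: General Objective Functions]\label{thm:regularity}
Suppose that $f$ is bounded below and satisfies \eqref{eq:block}. If $r>0$ and $\|u\|_w\le r$, then
\begin{equation}\label{eq:first}
\|\nabla f(x+u)-\nabla f(x)\|_w^*\le16\,\Lambda\Big(\frac{\rho(x)}r\Big)r^\gamma.
\end{equation}
In particular, if $\gamma<1$, then $f$ satisfies \eqref{eq:global} with $L=16\,W^{1+\gamma}/(1-\gamma)$.
\end{theorem}

\begin{proof}
Let $b_j:=\nabla f(x+2^ju)-\nabla f(x)$. Lemma \ref{lem:second} gives $\|b_{j+1}-2b_j\|_w^*\le16(2^jr)^\gamma$. Put $t:=\rho(x)/r$. If $J\ge0$ is an integer with $2^J\ge t$, then Lemma \ref{lem:growth} gives $\|b_J\|_w^*\le6(2^Jr)^\gamma$. Telescoping the sequence $2^{-j}b_j$, we obtain
\[
\|b_0\|_w^*\le\Big(6\cdot2^{-J(1-\gamma)}+8\sum_{j<J}2^{-j(1-\gamma)}\Big)r^\gamma.
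\]
For the smallest admissible $J$, the bracket is at most
\[
8(J+1)\le8\log_2\max\{2,4t\}\le16\log_2(2+t).
\]
If $\gamma<1$, then as $J\to\infty$ the bracket tends to $8/(1-2^{\gamma-1})\le16/(1-\gamma)$. This proves \eqref{eq:first}, and the last claim follows from \eqref{eq:norms}.
\end{proof}

For equal block constants, $L$ grows like $m^{(1+\gamma)/2}$. Applying a two-block theorem to each pair of blocks and summing would give only $m^{(3-\gamma)/2}$.

To prove sharpness, we use a regularized vector form of the classical example $ab\log(a^2+b^2)$. It will also drive our lower bound. For $T\ge2$ and vectors $a,b$ of equal dimension, let
\[
\ell_T(s):=\ln\frac{T+s}{1+s}=\int_1^T\frac{d\tau}{\tau+s},\qquad
\Phi_T(a,b):=\ell_T(\|a\|^2+\|b\|^2)\ip ab.
\]

\begin{lemma}[Logarithmic Saddle]\label{lem:saddle}
We have $|\Phi_T|\le T/2$, $\|\nabla_a\Phi_T\|\le\frac32\sqrt T$ and $\|\nabla^2_{aa}\Phi_T\|\le5$. The same bounds hold for the derivatives in $b$.
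\end{lemma}

\begin{proof}
Put $s:=\|a\|^2+\|b\|^2$, so that $\|a\|\|b\|\le s/2$. The first bound follows from $\ell_T(s)\le T/s$. Next,
\begin{align*}
\nabla_a\Phi_T&=\ell_Tb+2\ell_T'\ip ab a,\\
\nabla^2_{aa}\Phi_T&=2\ell_T'\big(ab^\top+ba^\top+\ip abI\big)+4\ell_T''\ip ab aa^\top.
\end{align*}
For the gradient, use $\ell_T\le\ln(1+T/s)\le\sqrt{T/s}$ and $s|\ell_T'|\le T/(T+s)\le\frac12\sqrt{T/s}$. For the Hessian, use $s|\ell_T'|\le1$ and $s^2|\ell_T''|\le1$.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $m\ge2$. For each $\gamma<1$, there is a bounded function satisfying \eqref{eq:block} with equal constants for which \eqref{eq:global} forces $L\ge W^{1+\gamma}/(72(1-\gamma))$. For $\gamma=1$, there is a bounded function that satisfies \eqref{eq:block} but not \eqref{eq:global}.
\end{proposition}

\begin{proof}
For $\gamma<1$, take $T:=2^{1/(1-\gamma)}$ and $n:=\lfloor m/2\rfloor\ge m/3$. On $\R^m$, with the coordinates as blocks, define
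\[
f(x):=\Phi_T(x_1+\dots+x_n,\ x_{n+1}+\dots+x_{2n}).
\]
Since $\min\{5t,3\sqrt T\}\le5\sqrt2\,t^\gamma$ for $t\geq0$, Lemma \ref{lem:saddle} gives \eqref{eq:block} with $L_i=8$. Thus $W^{1+\gamma}=8m^{(1+\gamma)/2}$. Let $u$ have entries $1/n$ in positions $n+1,\dots,2n$ and zeros elsewhere. Then $\|u\|=n^{-1/2}$, $\nabla f(0)=0$, and
\[
\partial_if(u)=\ln\frac{T+1}2\ge\frac{\ln T}2\ge\frac1{3(1-\gamma)}\qquad(i\le n).
\]
Hence $L\ge n^{(1+\gamma)/2}/(3(1-\gamma))$, which proves the first claim.

For $\gamma=1$, let $f(x):=x_1x_2\ln(1+1/(x_1^2+x_2^2))$, extended continuously. This is a bounded $C^1$ function, and its gradient is the pointwise limit of the gradients of $T^{-1}\Phi_T(\sqrt Tx_1,\sqrt Tx_2)$ as $T\to\infty$. It therefore satisfies \eqref{eq:block} with $L_i=5$. At $x_1=0$, its partial derivative $\partial_1f=x_2\ln(1+x_2^{-2})$ is not Lipschitz.
\end{proof}

\section{Complexity Analysis: Upper Bound}\label{sec:upper}

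When $\gamma=1$, Theorem \ref{thm:regularity} allows curvature of order $\log k$ at the scale of one step, so the usual analysis of gradient descent loses a factor $\log k$ in complexity. Lemma \ref{lem:second} contains no such factor: the curvature may be large, but it varies slowly. Momentum can exploit this.

Our method is a variant of the frictionless restarted heavy-ball method of Marumo and Takeda \cite{MT}. Their analysis rests on a trapezoid inequality and an averaging inequality, which they derive from H\"older continuity of the Hessian. Our functions need not have a Hessian, but Lemma \ref{lem:second} supplies substitutes for both inequalities.

Replacing $f$ by $f(\cdot/W)$, we assume in the lemma and the algorithm below that $W=1$. By \eqref{eq:norms}, Lemma \ref{lem:growth}, Lemma \ref{lem:second} and \eqref{eq:first} then hold with Euclidean norms on both sides.

\begin{lemma}[Trapezoid and Averaging]\label{lem:trapezoid}
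Suppose that $f$ is bounded below and satisfies \eqref{eq:block} with $W=1$.
\begin{enumerate}
\item For all $y$ and $v$,
\[
f(y+v)-f(y)\le\tfrac12\ip{\nabla f(y)+\nabla f(y+v)}v+16\|v\|^{1+\gamma}.
\]
\item Let $N$ be a power of two, and let $y_0,\dots,y_{N-1}$ have mean $\bar y$ and consecutive distances at most $r$. Then
\[
\Big\|\nabla f(\bar y)-\frac1N\sum_{j<N}\nabla f(y_j)\Big\|\le8Nr^\gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $e(t):=\ip{\nabla f(y+tv)-(1-t)\nabla f(y)-t\nabla f(y+v)}v$, so that $e(0)=e(1)=0$. Let $t_0$ maximize $|e|$ on $[0,1]$. By symmetry, we may assume $t_0\le1/2$. Lemma \ref{lem:second} gives $2|e(t_0)|\le|e(2t_0)|+16\|v\|^{1+\gamma}$, so $|e|\le16\|v\|^{1+\gamma}$ on $[0,1]$. Now integrate.

2. Merge consecutive groups of points in pairs, starting from singletons. The means of two adjacent groups of size $2^l$ are at most $2^lr$ apart. By Lemma \ref{lem:second}, the gradient at their midpoint differs from the average of their gradients by at most $8\cdot2^lr^\gamma$. Average within each level and sum over $0\le l<\log_2N$.
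\end{proof}

\begin{algorithm}[H]
\caption{Restarted Heavy-Ball Method}\label{alg:hb}
\KwData{$x:=x^0$, a radius $r$, a step-size $\eta$, a power of two $N$}
\textbf{Start:} set $y_0:=x$ and $v_0:=0$\;
\For{$j=0,\dots,N-1$}{
$g_j:=\nabla f(y_j)$ and $v_{j+1}:=v_j-\eta g_j$\;
\If{$\|v_{j+1}\|>r$}{set $x:=y_j-rg_j/\|g_j\|$ and go to \textbf{Start}\;}
$y_{j+1}:=y_j+v_{j+1}$\;
}
Query and return $\bar y:=\frac1N\sum_{j<N}y_j$\;
\end{algorithm}

\medskip
For a budget $k$, write $\Lambda:=\Lambda(k)$ and choose
\begin{equation}\label{eq:parameters}
r:=\Big(\frac\Delta{k\sqrt\Lambda}\Big)^{\frac1{1+\gamma}},\qquad
\eta:=\frac{r^{1-\gamma}}{160\Lambda},\qquad \tfrac12\sqrt\Lambda<N\le\sqrt\Lambda.
\end{equation}

\begin{theorem}[Block-Blind Methods: Upper Bound]\label{thm:upper}
Suppose that $f$ satisfies \eqref{eq:block} and $f(x^0)-f^*\le\Delta$, and let $k\ge3$. After the rescaling above, Algorithm \ref{alg:hb} with the parameters \eqref{eq:parameters} makes at most $k$ queries. In the original variables, its output satisfies
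\[
\|\nabla f(\bar y)\|\le360\,\Lambda(k)^{1/4}\,W\Big(\frac\Delta k\Big)^{1/\nu}.
\]
\end{theorem}

\begin{proof}
We work with $W=1$. We first show that each restart decreases $f$ by at least $12\Lambda r^{1+\gamma}$. By induction, we may assume $f(y_0)\le f(x^0)$.

Suppose that the restart occurs at index $j$. Then $\|v_i\|\le r$ for $i\le j$, and $g_j\ne0$. Since $\eta(g_{i-1}+g_i)=v_{i-1}-v_{i+1}$, the trapezoid inequality telescopes to
\begin{align}
f(y_j)-f(y_0)&\le-\frac{\ip{v_j}{v_{j+1}}}{2\eta}+16Nr^{1+\gamma}\notag\\
&\le-\frac{\|v_j\|^2}{2\eta}+\frac r2\|g_j\|+16\Lambda r^{1+\gamma}.\label{eq:energy}
\end{align}
Lemma \ref{lem:growth} gives $\rho(y_j)/r\le(k+\frac32)\sqrt\Lambda$. As $\sqrt\Lambda\le k$, we have $2+\rho(y_j)/r\le(2+k)^2$, and so $\Lambda(\rho(y_j)/r)\le2\Lambda$. By \eqref{eq:first}, the new starting point $x$ satisfies
\begin{equation}\label{eq:last}
f(x)-f(y_j)\le-r\|g_j\|+32\Lambda r^{1+\gamma}.
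\end{equation}
The restart condition implies $\eta\|g_j\|\ge r-\|v_j\|$. Therefore
\[
\|v_j\|^2+r\eta\|g_j\|\ge\|v_j\|^2-r\|v_j\|+r^2\ge\tfrac34r^2.
\]
Adding \eqref{eq:energy} and \eqref{eq:last}, we conclude that
\[
f(x)-f(y_0)\le-\frac{3r^2}{8\eta}+48\Lambda r^{1+\gamma}=-12\Lambda r^{1+\gamma}.
\]
There are thus at most $k/(12\sqrt\Lambda)$ restarts, and at most $k/12+\sqrt\Lambda+1\le k$ queries.

In the final pass, $\sum_{j<N}g_j=-v_N/\eta$ and $\|v_N\|\le r$. The averaging inequality gives
\[
\|\nabla f(\bar y)\|\le\frac r{\eta N}+8Nr^\gamma\le328\sqrt\Lambda\,r^\gamma
=328\,\Lambda^{\frac1{2(1+\gamma)}}\Big(\frac\Delta k\Big)^{1/\nu}.
\]
Finally, $\frac1{2(1+\gamma)}-\frac14\le\frac{1-\gamma}4\le\frac1{4\Lambda}$, and $328\Lambda^{1/(4\Lambda)}\le328e^{1/(4e)}<360$.
\end{proof}

For $k\le2$, the point $x^0$ already satisfies this bound, by Lemma \ref{lem:growth}. Comparing with Proposition \ref{prop:rbcd}, we see that for fixed $\gamma<1$, knowledge of the blocks improves the guarantee by at most a constant factor, independent of $m$ and $d$. This comparison counts queries; each query of RBCD involves only one block.

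\section{Complexity Analysis: Lower Bound}\label{sec:lower}

We now show that the factor $\Lambda(k)^{1/4}$ is necessary. The first of our two lemmata constructs a polynomial whose gradient reveals one new direction at a time and stays large until all directions are revealed. The second shows that randomized methods cannot find these directions any faster. Both proofs appear in the appendix.

The polynomial is built from two copies of a chain of the type introduced in \cite{CDHS2}, one in each block, coupled through $\Phi_k$. Where the copies agree, the coupling makes the chain stiffer by a factor of order $\log k$, yet it adds only a constant to the curvature within each block. For $0\le t<k$, let
\[
E_t:=\{(z,z)\in\R^k\times\R^k:\ z_j=0\text{ for all }j>t\}.
\]

\begin{lemma}[Hard Polynomial]\label{lem:hard}
Let $k\ge2$ and $R:=16\sqrt k$. There is a polynomial $F$ in $y=(z,z')\in\R^k\times\R^k$ with $F(0)=0$ and
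\begin{equation}\label{eq:chain}
\nabla F(E_{t-1})\subset E_t\qquad(1\le t<k),
\end{equation}
such that the following hold whenever $\|y\|\le3R$:
\begin{enumerate}
\item $\|\nabla^2_{zz}F(y)\|\le40$, $\|\nabla^2_{z'z'}F(y)\|\le40$ and $\|\nabla F(y)\|\le28R$;
\item $\ip{\nabla F(y)}y\ge0$ if $\|y\|\ge R/2$;
\item $\|\nabla F(y)\|\ge\frac1{10}(\ln k)^{1/4}$ if $y\in E_{k-1}$.
\end{enumerate}
\end{lemma}

The usual way to handle randomized methods is to make the function locally independent of the undiscovered directions, as in \cite{CDHS1}. Block smoothness prevents this here, since large positive curvature along $(v,v)$ forces large negative curvature along $(v,-v)$. Instead, we conceal those directions by adding a small random polynomial. This extends to polynomials the change-of-measure argument that Simchowitz, El Alaoui and Recht \cite{SER} developed for spiked random matrices.

Let $F$ have degree $D$. For $d\ge2k$, let $Q\in\R^{d\times2k}$ be uniformly distributed among matrices with orthonormal columns. Let $\Gamma$ be an independent standard Gaussian vector in $\bigoplus_{j=0}^D(\R^d)^{\otimes j}$. For $\sigma>0$, define
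\[
\phi(x):=(1,x,x^{\otimes2},\dots,x^{\otimes D}),\qquad
\Xi(x):=\frac\sigma{\sqrt d}\ip\Gamma{\phi(x)},\qquad
Y(x):=F(Q^\top x)+\Xi(x).
\]

\begin{lemma}[Masking]\label{lem:mask}
Fix $\sigma>0$ and a polynomial $F$ satisfying \eqref{eq:chain}. For each $d$, let a randomized method query the value and gradient of $Y$ at $x^0=0,x^1,\dots,x^{k-1}$. Then, for each $t<k$,
\[
\tau_t:=\max\big\{\dist(Q^\top x,E_t):\ x\in\operatorname{span}(x^0,\dots,x^t),\ \|x\|\le1\big\}
\]
tends to zero in probability as $d\to\infty$.
\end{lemma}

\begin{theorem}[Block-Blind Methods: Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1]$, $m\ge2$, $L_1=\dots=L_m>0$ and $\Delta>0$, and let $k\ge2$ satisfy $(1-\gamma)\log_2k\le1$. For every block-blind method started at $0$, there are a dimension, a decomposition into $m$ blocks, and a function $f$ satisfying \eqref{eq:block} and $f(0)-f^*\le\Delta$, such that
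\[
\min_{j<k}\|\nabla f(x^j)\|\ge c\,\Lambda(k)^{1/4}\,W\Big(\frac\Delta k\Big)^{1/\nu}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
We first treat two blocks, with a convenient normalization. Let $F$ and $R$ be as in Lemma \ref{lem:hard}. In this proof, $C$ denotes absolute constants.

\emph{The size of the noise.} With probability tending to one as $d\to\infty$, a standard Gaussian tensor of fixed order $j\geq1$ has norm $O_j(\sqrt d)$ as a multilinear form. Indeed, this norm is at most twice the maximum over $j$-tuples from a $1/(2j)$-net of the sphere, and a union bound applies to these at most $(1+4j)^{jd}$ tuples. We can therefore fix $\sigma>0$, depending on $D$ and $R$ but not on $d$, so that
\begin{equation}\label{eq:noise}
|\Xi(x)|,\ \|\nabla\Xi(x)\|,\ \|\nabla^2\Xi(x)\|\le\tfrac1{100}\quad\text{for all }\|x\|\le3R
\end{equation}
with probability tending to one.

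\emph{The function.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define $h$ by $h(0)=0$ and $h'(s)=\min\{1,(s-1)_+\}$, and let
\[
f(x):=\chi(\|x\|/R)\,Y(x)+BR^2h(\|x\|/R),
\]
where $B$ is chosen below. The two blocks are $V:=Q(\R^k\times\{0\})$ and $V^\perp$.

Assume \eqref{eq:noise}. By part 1 of Lemma \ref{lem:hard} and the product rule, the first term of $f$ is bounded by $CR^2$, its gradient by $CR$, and its two diagonal Hessian blocks by $C$. Choose the absolute constant $B$ so that this gradient has norm at most $(B-1)R$. The second term is non-negative, and its gradient is $B$-Lipschitz and bounded by $BR$. Hence $f(0)-f^*\le Ck$. Moreover, a move of length $t$ within a block changes that block's gradient by at most
\[
C\min\{t,\sqrt k\}\le Ck^{(1-\gamma)/2}t^\gamma\le\sqrt2\,Ct^\gamma.
\]
Thus $f$ satisfies \eqref{eq:block} with absolute constants.

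\emph{The gradients at the queries.} If $\|x\|\ge2R$, then $\|\nabla f(x)\|\ge R$ by the choice of $B$. Suppose $\|x\|\le2R$, and put $y:=Q^\top x$. Then $\nabla(f-\Xi)(x)=Q\nabla F(y)+\kappa x$, where $\kappa\ge0$, and $\kappa=0$ if $\|x\|\le R$. We claim that
\begin{equation}\label{eq:radial}
\|\nabla(f-\Xi)(x)\|^2=\|\nabla F(y)+\kappa y\|^2+\kappa^2(\|x\|^2-\|y\|^2)\ge\tfrac12\|\nabla F(y)\|^2.
\end{equation}
This is clear if $\kappa=0$, and it follows from part 2 of Lemma \ref{lem:hard} if $\|y\|\ge R/2$. In the remaining case $\|x\|^2-\|y\|^2\ge\|y\|^2$, and we use $\|g+v\|^2+\|v\|^2\ge\frac12\|g\|^2$.

A query to $f$ can be answered with one query to $Y$ at the same point, so Lemma \ref{lem:mask} applies. For each query with $\|x^t\|\le2R$, the point $Q^\top x^t$ lies within $2R\tau_t$ of a point of $E_{k-1}$ of norm at most $2R$. Since $F$ does not depend on $d$, part 3 of Lemma \ref{lem:hard}, \eqref{eq:noise} and \eqref{eq:radial} show that
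\begin{equation}\label{eq:unscaled}
\min_{t<k}\|\nabla f(x^t)\|\ge\tfrac1{20}(\ln k)^{1/4}
\end{equation}
with probability tending to one. For large $d$, Fubini's theorem gives a fixed pair $(Q,\Gamma)$ satisfying \eqref{eq:noise} for which \eqref{eq:unscaled} has probability at least $1/2$ over the seed.

\emph{General parameters.} Let $n:=\lfloor m/2\rfloor$. On $(\R^d)^n\times\R^{m-2n}$, define
\[
\tilde f(x_1,\dots,x_n,s):=f\big(n^{-1/2}(x_1+\dots+x_n)\big).
\]
The blocks are $V$ and $V^\perp$ in each copy of $\R^d$, together with the last factor if $m$ is odd. All block constants can be taken equal to $Cn^{-(1+\gamma)/2}$. Since $m\le3n$, the corresponding $W$ is bounded by an absolute constant, and so is $W(\Delta/k)^{1/\nu}$ for $\Delta=Ck$. A method for $\tilde f$ induces a method for $f$ with the same gradient norms. As $\Lambda(k)\le3\ln k$, inequality \eqref{eq:unscaled} proves the theorem for these values of $L_i$ and $\Delta$.

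Finally, passing to $c_1\tilde f(c_2\,\cdot)$ multiplies $L_i$ by $c_1c_2^{1+\gamma}$ and $\Delta$ by $c_1$, so any prescribed values can be reached. Both sides of the asserted inequality are multiplied by $c_1c_2$.
\end{proof}

Solving the two bounds for $k$ when $\gamma=1$, and taking $k=\lfloor2^{1/(1-\gamma)}\rfloor$ in Theorem \ref{thm:lower} when $\gamma<1$, gives the answer to our question.

\begin{corollary}[The Price of Not Knowing the Blocks]\label{cor:complexity}
Let $m\ge2$ and $L_1=\dots=L_m$. The following hold with absolute implied constants.
\begin{enumerate}
\item (Lipschitz Setting) Let $\gamma=1$, and suppose that $K:=\Delta\eps^{-2}\sum_iL_i$ is sufficiently large. To query a point with $\|\nabla f\|\le\eps$ with probability at least $2/3$, RBCD needs $O(K)$ block gradients. The optimal worst-case number of queries for a block-blind method is
\[
\Theta\big(K\sqrt{\log K}\big).
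\]
\item (H\"older Setting) Let $\gamma<1$. The best constant $C_\gamma$ for which a block-blind method guarantees $\E\min_{j<k}\|\nabla f(x^j)\|\le C_\gamma W(\Delta/k)^{1/\nu}$ for every budget $k$ is $\Theta\big((1-\gamma)^{-1/4}\big)$.
\end{enumerate}
\end{corollary}

We close with two remarks on the scope of the lower bound. First, as in \cite{CDHS1,CDHS2}, it concerns guarantees that are uniform in the dimension. We have not quantified the dimension that it requires, and the blocks are general orthogonal subspaces, as in \cite{MG}. Second, for fixed $\gamma<1$, we do not claim that Theorem \ref{thm:upper} is optimal for budgets beyond $2^{1/(1-\gamma)}$.

\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma \ref{lem:hard}}

We construct a function $F_0$ that has the required properties with room to spare, and then approximate it by a polynomial.

For $z\in\R^k$, put $z_0:=1$ and $a(z):=(z_{j-1}-z_j)_{j=1}^k$. Then $a(z)=A(z-\mathbf 1)$ for a matrix $A$ with $\|A\|\le2$. Let
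\[
\psi(t):=\min\{1,8t_+\},\qquad U(t):=\int_0^t(s-\psi(s))\,ds,
\]
and define
\[
F_0(z,z'):=\Phi_k(a(z),a(z'))+\|a(z)\|^2+\|a(z')\|^2+\sum_{j=1}^k\big(U(z_j)+U(z_j')\big).
\]

\emph{Parts 1 and 2.} By Lemma \ref{lem:saddle}, the first three terms contribute at most $4\cdot5+8=28$ to each diagonal Hessian block, and $|U''|\le7$ almost everywhere. With $\psi$ applied coordinatewise and $e_1$ the first coordinate vector,
\[
\nabla_zF_0=(I+2A^\top A)z-2e_1-\psi(z)+A^\top\nabla_a\Phi_k,
\]
and similarly for $z'$. Hence
\begin{equation}\label{eq:linearpart}
\nabla F_0(y)=My+b(y),\qquad I\preceq M\preceq9I,\qquad\|b(y)\|\le\sqrt2(2+4\sqrt k)<7.7\sqrt k.
\end{equation}
The weaker bound $\|b(y)\|\le8\sqrt k=R/2$ already implies part 2 and the gradient bound in part 1.

\emph{The chain property.} At a point $(z,z)$, both partial gradients equal
\begin{equation}\label{eq:diagonal}
g:=\lambda A^\top a(z)+\big(U'(z_j)\big)_{j=1}^k,
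\end{equation}
where, with $s:=2\|a(z)\|^2$,
\begin{equation}\label{eq:lambda}
\lambda:=2+\ell_k(s)+s\ell_k'(s)=2+\int_1^k\frac{\tau\,d\tau}{(\tau+s)^2}\ge2.
\end{equation}
Because $U'(0)=0$, formula \eqref{eq:diagonal} implies \eqref{eq:chain}.

\emph{Part 3.} Suppose that $z_k=0$. We first prove that
\begin{equation}\label{eq:front}
\|g\|\ge\lambda^{1/4}/5.
\end{equation}
Extend $z$ and $g$ by zeros beyond index $k$, and put $u_j:=1-z_j$. Then $u_0=0$, and for all $j\ge1$,
\[
-g_j=(\mathcal Tu)_j-(1-\psi(z_j)),\qquad(\mathcal Tu)_j:=u_j+\lambda(2u_j-u_{j-1}-u_{j+1}).
\]
Let $n\geq1$ be the first index with $z_n<1/8$. Let $q\in[1/2,1)$ solve $\lambda(1-q)^2=q$, and set $\varphi_j:=q^{|j-n|}-q^{j+n}$ for $j\ge0$. Then $\varphi_0=0$ and $0\le\varphi_j\le q^{|j-n|}$, so $\|\varphi\|^2\le2/(1-q)$. By the choice of $q$, the sequence $\mathcal T\varphi$ vanishes except at $n$, where it equals $(1+q)/(1-q)$.

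We have $u_n\ge7/8$, and $\psi(z_j)=1$ for $j<n$. Since $u$ is bounded and $\varphi$ decays geometrically, summation by parts gives
\[
-\ip g\varphi\ge\frac{1+q}{1-q}\,u_n-\sum_{j\ge n}q^{j-n}\ge\frac{\frac78(1+q)-1}{1-q}\ge\frac5{16(1-q)}.
\]
Thus $\|g\|\ge\frac5{16\sqrt2}(1-q)^{-1/2}$. As $(1-q)^2\le1/\lambda$, this proves \eqref{eq:front}.

It remains to show that a small gradient forces $\lambda$ to be large. Let $\delta_j:=\dist(z_j,[0,1])$ for $1\le j\le k$. Checking the cases $z_j<0$, $z_j\in[0,1]$ and $z_j>1$ gives $(z_j-1)U'(z_j)\ge\delta_j^2$. Therefore, by \eqref{eq:diagonal},
\[
\lambda\|a(z)\|^2+\|\delta\|^2\le\ip g{z-\mathbf 1}\le\|g\|(\sqrt k+\|\delta\|).
\]
It follows that $s\le\lambda\|a(z)\|^2\le\sqrt k\|g\|+\|g\|^2/4$. If $\|g\|\le k^{1/4}$, then $s\le2k^{3/4}$. The integrand in \eqref{eq:lambda} is at least $1/(4\tau)$ for $\tau\ge s$, so
\[
\lambda\ge2+\tfrac14\ln(k^{1/4}/2)\ge\tfrac1{16}\ln k,
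\]
where the first inequality is trivial if the logarithm is negative. By \eqref{eq:front}, $\|g\|\ge\frac1{10}(\ln k)^{1/4}$. This bound also holds if $\|g\|>k^{1/4}$. Hence
\begin{equation}\label{eq:slack}
\|\nabla F_0\|\ge\tfrac{\sqrt2}{10}(\ln k)^{1/4}\quad\text{on }E_{k-1}.
\end{equation}

\emph{Polynomial approximation.} On the ball $\|y\|\le3R$, the argument of $\ell_k$ ranges over a compact interval. Replace $\ell_k$ by a polynomial that is close to it in $C^2$ on this interval. Replace $U$ by a polynomial $\tilde U$ such that $\tilde U'(0)=0$, $|\tilde U''|\le8$ on $[-3R,3R]$, and $\tilde U''$ is close to $U''$ in $L^1[-3R,3R]$. Subtract the value at $0$, and call the result $F$.

Formula \eqref{eq:diagonal} still holds, with $\tilde U$ in place of $U$ and some scalar $\lambda$. Thus $F$ satisfies \eqref{eq:chain} exactly. For sufficiently accurate approximations, the diagonal Hessian blocks of $F$ have norm at most $40$ on the ball, and $\nabla F$ is uniformly as close to $\nabla F_0$ there as we wish. The slack in \eqref{eq:linearpart} and \eqref{eq:slack} gives the remaining claims. \qed

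\subsection{Proof of Lemma \ref{lem:mask}}

Write $X_t:=\operatorname{span}(x^0,\dots,x^t)$. We argue by induction on $t$, starting from $\tau_0=0$. Fix $1\le t<k$, and assume that $\tau_{t-1}\to0$ in probability. Constants in this proof may depend on $F$, $k$ and $\sigma$, but not on $d$.

\emph{A comparison experiment.} Let $\Pi$ be the orthogonal projection onto $E_t$. Let $\PP'$ describe the experiment in which the same method is run on
\[
Y'(x):=F(\Pi Q^\top x)+\Xi(x).
\]
In this experiment, $X_t$ is determined by the seed, $\Gamma$ and $Q\Pi$. Conditionally on these, for each unit vector $y\perp E_t$, the vector $Qy$ is uniform on the unit sphere of $(QE_t)^\perp$. Moreover, $\tau_t^2$ is at most the sum of $\ip{Qy}e^2$ over orthonormal bases $\{y\}$ of $E_t^\perp$ and $\{e\}$ of $X_t$. This sum has at most $2k^2$ terms. The standard bound on the measure of a spherical cap therefore gives, for every $\eps>0$,
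\begin{equation}\label{eq:cap}
\PP'(\tau_t>\eps)\le C_1e^{-c_1\eps^2d}.
\end{equation}

\emph{The observable part of the difference.} Let $H:=F-F\circ\Pi$. Write $H(Q^\top x)=\ip\theta{\phi(x)}$, where the component of $\theta$ of order $j$ is the symmetric tensor
\[
\theta_j[v_1,\dots,v_j]=\frac1{j!}\nabla^jH(0)[Q^\top v_1,\dots,Q^\top v_j].
\]
By \eqref{eq:chain}, both $H$ and $\nabla H$ vanish on $E_{t-1}$. Hence $\theta_0=0$ and $\theta_1=0$, and
\begin{equation}\label{eq:vanish}
\nabla^jH(0)[y_1,\dots,y_{j-1},\,\cdot\,]=0\qquad\text{for }y_1,\dots,y_{j-1}\in E_{t-1}.
\end{equation}

Let $S$ be the span of the vectors $\phi(x^i)$ and $\partial_v\phi(x^i)$ for $i<t$ and $v\in\R^d$. These represent the linear functionals of $\Gamma$ observed in the first $t$ queries. A subscript $S$ denotes orthogonal projection onto $S$.

Extend an orthonormal basis of $X_{t-1}$ to an orthonormal basis $e_1,\dots,e_d$ of $\R^d$. Then $S$ lies in the span of those basis tensors $e_{i_1}\otimes\dots\otimes e_{i_j}$ that have at most one factor outside $X_{t-1}$. If $e_i\in X_{t-1}$, then $Q^\top e_i$ has norm at most one and lies within $\tau_{t-1}$ of $E_{t-1}$. So if $e_{i_1},\dots,e_{i_{j-1}}\in X_{t-1}$, multilinearity and \eqref{eq:vanish} give
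\[
|\theta_j[e_{i_1},\dots,e_{i_{j-1}},e_i]|\le C_2\,\tau_{t-1}\|Q^\top e_i\|\qquad(1\le i\le d).
\]
The number of choices for $j$, for $i_1,\dots,i_{j-1}$, and for the position of the free factor is bounded independently of $d$. Also, $\sum_i\|Q^\top e_i\|^2=2k$. Consequently, the vector $\mu:=\sqrt d\,\theta/\sigma$ satisfies
\begin{equation}\label{eq:signal}
\|\mu_S\|^2\le C_3\,d\,\tau_{t-1}^2.
\end{equation}

\emph{Change of measure.} Replacing $\Gamma$ by $\Gamma+\mu$ turns $Y'$ into $Y$, and $\mu$ depends only on $Q$. Let $\mathcal F$ be the $\sigma$-algebra generated by $Q$, the seed and the first $t$ answers. It determines $S$, $\tau_{t-1}$ and $\tau_t$.

Under $\PP'$, conditionally on $\mathcal F$, the vector $\Gamma_S$ is known and $\Gamma-\Gamma_S$ is a standard Gaussian vector in $S^\perp$. This follows by induction over the queries, since each query reveals linear functionals of $\Gamma$ that are determined by what is already known. The Gaussian likelihood ratio, restricted to $\mathcal F$, is thus
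\[
\mathcal L(\mu):=\E'\Big[e^{\ip\mu\Gamma-\|\mu\|^2/2}\,\Big|\,\mathcal F\Big]=e^{\ip{\mu_S}\Gamma-\|\mu_S\|^2/2}.
\]
The same formula holds for $2\mu$. In particular, $\E'\mathcal L(2\mu)=1$ and $\mathcal L(\mu)^2=\mathcal L(2\mu)e^{\|\mu_S\|^2}$.

Let $\mathcal B:=\{\tau_t>\eps,\ \tau_{t-1}\le\eps'\}\in\mathcal F$. By the Cauchy--Schwarz inequality, \eqref{eq:cap} and \eqref{eq:signal},
\[
\PP(\mathcal B)^2=\big(\E'[\mathbf 1_{\mathcal B}\mathcal L(\mu)]\big)^2
\le\PP'(\mathcal B)\,\E'[\mathbf 1_{\mathcal B}\mathcal L(\mu)^2]
\le C_1\exp\big((C_3\eps'^2-c_1\eps^2)d\big).
\]
Choose $\eps'>0$ with $C_3\eps'^2<c_1\eps^2$. Then
\[
\PP(\tau_t>\eps)\le\PP(\mathcal B)+\PP(\tau_{t-1}>\eps')\longrightarrow0,
\]
which completes the induction. \qed

\end{document}
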